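\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[theo]{Note}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hz}{\widehat{\mathbf{z}}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hy}{\widehat{y}}

\begin{document}
\title[STFT phase retrieval of analytic signals]{A short proof of uniqueness
in STFT phase retrieval of analytic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Wang and Han showed that, for suitable bandlimited windows,
$3\lfloor\frac N2\rfloor+1$ magnitudes of the short-time Fourier transform
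(STFT) determine a generic analytic signal in $\C^N$ up to a sign, and that
$\frac{3N}{2}-1$ suffice for even $N$ and analytic windows. We give a short,
self-contained proof for the same windows and the same measurements. At the
highest frequency where two signals differ, equality of their STFT magnitudes
forces three STFT values onto a line. For a pure tone these values are distinct
points of a circle, so they are generically not collinear. This one argument
serves all the window classes and both parities of $N$, and it places the
exceptional signals in an explicit union of real quadrics.
\end{abstract}
\maketitle

\section{Introduction}

In phase retrieval one observes only the moduli
$|\langle\z,\mathbf a_k\rangle|$ of some linear measurements of a signal
$\z\in\C^N$, and asks whether they determine $\z$ up to the unavoidable
ambiguity (cf.\ \cite{BCE}). Here the measurements are samples of the
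short-time Fourier transform (STFT). For a window $\w\in\C^N$ and an integer
separation parameter $0<L<N$, it is given by
\begin{equation}\label{stft}
\hy^{\w}_{k,m}=\sum_{t=0}^{N-1}\z_t\w_{mL-t}e^{-2\pi\mathbf{i}kt/N},
\qquad 0\le m\le\lceil N/L\rceil-1.
\end{equation}
The frequency $k$ and all subscripts of vectors are read modulo $N$.

Much work concerns the number of STFT magnitudes that is needed. Bojarovska and
Flinth \cite{BF} studied recovery from all $N^2$ of them. Jaganathan, Eldar and
Hassibi \cite{JEH} obtained uniqueness for almost all signals from $O(N)$
magnitudes. Bendory, Cheng and Edidin \cite{BChE} showed that fewer than $4N$
suffice for a generic signal and a generic window. For analytic signals, Li,
Wang and Han \cite{LWH} brought the number down to about $3N/2$. Our purpose is
to give a simpler proof of their theorem.

Throughout, $n=\lfloor N/2\rfloor$, and
$\hz_k=\sum_{t=0}^{N-1}\z_te^{-2\pi\mathbf{i}kt/N}$ is the discrete Fourier
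transform (DFT). A signal $\z$ is \emph{analytic} (cf.\ \cite{Marple,LWH}) if
\[
\hz_{n+1}=\dots=\hz_{N-1}=0,\qquad \hz_0\in\R,\qquad
\hz_n\in\R\ \text{ when $N$ is even}.
\]
These signals form a real vector space $\C^N_A$ of dimension $N$. A window is
\emph{$B$-bandlimited, with band starting at $p$}, if its DFT vanishes outside
$\{p,\dots,p+B-1\}$.

\subsection{Main result}
We first fix the meaning of generic uniqueness.

\begin{defi}\label{generic}
A set of measurements \emph{determines} $\z\in\C^N_A$ \emph{up to a sign} if
$\pm\z$ are the only analytic signals with the same measurements as $\z$. A
statement holds for a \emph{generic} analytic signal if it holds off the zero
set of a nonzero real polynomial on the real vector space $\C^N_A$.
\end{defi}

The following is \cite[Theorem 1.1]{LWH}. As in that paper, it summarizes three
statements, here Theorems \ref{first}, \ref{second} and \ref{third}, which
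specify the windows and the sampling positions.

\begin{theo}\label{main}
Let $\lceil N/L\rceil\ge3$ and $2\le B\le\lceil\frac N2\rceil+1$. For
$B$-bandlimited windows as in Theorem \ref{first} or Theorem \ref{second},
$3\lfloor\frac N2\rfloor+1$ STFT magnitudes determine a generic analytic signal
in $\C^N$ up to a sign. For even $N$ and analytic windows as in Theorem
\ref{third}, $\frac{3N}{2}-1$ magnitudes suffice.
\end{theo}

\begin{rem}
A global sign does not affect the phase increments
$\arg\z_t-\arg\z_{t-1}$ modulo $2\pi$. Hence the same data determine the
instantaneous frequency of a generic analytic signal, as observed in
\cite[Proposition 1.2]{LWH}.
\end{rem}

\subsection{Comparisons with the existing proof}
The only earlier proof of Theorem \ref{main} known to us is the one in
\cite{LWH}.

\begin{note}[What is borrowed]
The triangular structure \eqref{row} is taken from \cite{LWH}. Combining such a
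structure with the fact that three non-collinear points locate a point of the
plane is the method of Bendory, Edidin and Eldar \cite{BEE} for
frequency-resolved optical gating; see \cite{LMH} for analytic signals in that
setting, and \cite{GSWX} for the related affine problem. The linear system in
the proof of Theorem \ref{second} is that of \cite{LWH}, an instance of the
usual lifting to rank-one matrices \cite{BBCE}. Using the frequency $n-1$ to
settle a sign in Theorem \ref{third} is also an idea of \cite{LWH}. The
two-term calculation we use for this is the simplest case of the classical
description of ambiguities in Fourier phase retrieval (cf.\ \cite{BP}).
\end{note}

\begin{note}[What is simpler]
(1) In \cite{LWH} the coefficients $\hz_k$ are reconstructed by intersecting
circles. The centres are shown to be non-collinear by a trigonometric lemma at
the first step and by a lemma on M\"obius maps at the later steps. The latter
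needs a condition $ad-bc\ne0$, which is asserted there without proof and fails
for $B=2$, when $b=d=0$ in \cite[(3.17)]{LWH}. We look instead at the triangle
formed by three STFT values of the signal itself. Its signed area is a
quadratic form, so one pure tone settles genericity. Both lemmas and the
condition disappear.

(2) The recursion of \cite{LWH} is run for each class of windows, with a
separate discussion of odd $N$ in the first. Here nothing is reconstructed. Two
signals are compared at a single frequency, once for all cases (Lemma
\ref{compare}).

(3) For analytic windows, \cite{LWH} uses its Lemma 3.7, explicit formulas for
the candidate solutions and an eight-term quartic. We choose coordinates in
which the false candidate is a single sign change, and the obstruction can be
read off in factored form \eqref{obstruction}.
\end{note}

No result of the cited papers is used in the proofs below.

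\section{Preliminary}\label{prelim}

From now on $\lceil N/L\rceil\ge3$, so $N\ge3$. Put
$\omega=e^{2\pi\mathbf{i}L/N}$ and fix any three distinct numbers
$m_1,m_2,m_3\in\{0,\dots,\lceil N/L\rceil-1\}$. Since $0\le m_jL<N$, the
$\omega^{m_j}$ are three distinct points of the unit circle. In particular they
are not collinear.

Let $2\le B\le\lceil\frac N2\rceil+1=N-n+1$, and let $\w$ be $B$-bandlimited
with band starting at $p$. (In the notation of \cite{LWH}, $p=i+N-B$.) Write
$u_l=\hw_{p+l}$. Substituting
$\w_t=\frac1N\sum_{l=0}^{B-1}u_le^{2\pi\mathbf{i}(p+l)t/N}$ in \eqref{stft}
gives
\begin{equation}\label{row}
Y_{k,m}:=N\omega^{-pm}\,\hy^{\w}_{k-p,m}
=\sum_{l=0}^{B-1}u_l\,\hz_{k+l}\,\omega^{lm}.
\end{equation}
Measuring $|\hy^{\w}_{k-p,m}|$ is thus the same as measuring $|Y_{k,m}|$.

Let $\z$ be analytic. If $0\le k<n$, then $k+B-1\le N-1$, so the subscripts in
\eqref{row} do not wrap around and $Y_{k,m}$ involves only
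$\hz_k,\dots,\hz_n$. For $k=n$ we have
\begin{equation}\label{top}
Y_{n,0}=
\begin{cases}
u_0\hz_n, & B\le\lceil\frac N2\rceil,\\[2pt]
u_0\hz_n+u_{B-1}\hz_0, & B=\lceil\frac N2\rceil+1.
\end{cases}
\end{equation}
A prime will mark quantities that belong to a second analytic signal $\z'$.

\section{Main results}

\subsection{Two lemmas}
In this subsection $\w$ is as in Section \ref{prelim}, with $u_0u_1\ne0$. Call
$\z\in\C^N_A$ \emph{nondegenerate} if $\hz_0\ne0$ and, for every $0\le k<n$,
the points $Y_{k,m_1},Y_{k,m_2},Y_{k,m_3}$ do not lie on a line.

\begin{lem}\label{tone}
A generic analytic signal is nondegenerate.
\end{lem}

\begin{proof}
The three points lie on a line exactly when the real quadratic form
\[
\Delta_k(\z)=\Im\Big[(Y_{k,m_2}-Y_{k,m_1})\,
\overline{(Y_{k,m_3}-Y_{k,m_1})}\Big]
\]
vanishes. Consider the analytic signal whose only nonzero DFT coefficient is
$\hz_{k+1}=1$. By \eqref{row} its three points are $u_1\omega^{m_j}$, which are
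not collinear. So no $\Delta_k$ vanishes identically, and
$\hz_0\Delta_0\cdots\Delta_{n-1}$ is a nonzero polynomial on $\C^N_A$.
\end{proof}

\begin{lem}\label{compare}
Let $\z,\z'\in\C^N_A$, with $\z$ nondegenerate and $\hz'_n=\lambda\hz_n$ for
some $|\lambda|=1$. Suppose that for every $0\le k<n$, either
$\hz'_k=\lambda\hz_k$ or $|Y'_{k,m_j}|=|Y_{k,m_j}|$ for $j=1,2,3$. Then
$\z'=\pm\z$.
\end{lem}

\begin{proof}
If $\z'\ne\lambda\z$, take the largest $k\in\{0,\dots,n-1\}$ with
$\hz'_k\ne\lambda\hz_k$. By \eqref{row}, for every $m$,
\[
\bar\lambda Y'_{k,m}=Y_{k,m}+d,\qquad
\text{where } d=u_0(\bar\lambda\hz'_k-\hz_k)\ne0 .
\]
Hence $|Y_{k,m_j}+d|=|Y_{k,m_j}|$ for $j=1,2,3$. The three points $Y_{k,m_j}$
then lie on the perpendicular bisector of $0$ and $-d$, a contradiction. So
$\z'=\lambda\z$, and $\lambda=\hz'_0/\hz_0$ is real.
\end{proof}

In each of the next three proofs, $\z$ is nondegenerate, as Lemma \ref{tone}
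permits, and $\z'$ is any analytic signal with the same measurements. When
there are several windows, $u_l$, $Y_{k,m}$ and nondegeneracy refer to
$\w^{(1)}$.

\subsection{The first main result: bandlimit $2\le B\le\lceil N/2\rceil$}

\begin{theo}[{\cite[Theorem 3.5]{LWH}}]\label{first}
Let $2\le B\le\lceil\frac N2\rceil$, and let $\w$ be $B$-bandlimited with band
starting at $p$ and $\hw_p\hw_{p+1}\ne0$. Then the $3n+1$ magnitudes
\[
|\hy^{\w}_{n-p,0}|,\qquad
|\hy^{\w}_{k-p,m_j}|\quad(0\le k<n,\ j=1,2,3)
\]
determine a generic analytic signal up to a sign.
\end{theo}

\begin{proof}
By \eqref{top}, $|\hz'_n|=|\hz_n|$. Apply Lemma \ref{compare}.
\end{proof}

\subsection{The second main result: bandlimit $B=\lceil N/2\rceil+1$}

\begin{theo}[{\cite[Theorem 3.6]{LWH}}]\label{second}
Let $B=\lceil\frac N2\rceil+1$, and let $\w^{(1)},\dots,\w^{(4)}$ be
$B$-bandlimited with bands starting at $p$ and
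$\hw^{(1)}_p\hw^{(1)}_{p+1}\ne0$. Put $\alpha_s=\hw^{(s)}_p$ and
$\beta_s=\hw^{(s)}_{p+B-1}$, and assume that the matrix $\mathcal A_0$ with
rows
\[
\big(|\alpha_s|^2,\ \alpha_s\bar\beta_s,\ \bar\alpha_s\beta_s,\
|\beta_s|^2\big),\qquad s=1,\dots,4,
\]
is invertible. Then the $3n+1$ magnitudes
\[
|\hy^{\w^{(s)}}_{n-p,0}|\quad(s=1,\dots,4),\qquad
|\hy^{\w^{(1)}}_{k-p,m_j}|\quad(1\le k<n,\ j=1,2,3)
\]
determine a generic analytic signal up to a sign.
\end{theo}

\begin{proof}
Let $v=(\hz_n,\hz_0)^T$. By \eqref{top}, the first four measurements give the
numbers $|\alpha_s\hz_n+\beta_s\hz_0|^2$. These are obtained by applying
$\mathcal A_0$ to the entries of $vv^*$, listed row by row. Hence
$v'(v')^*=vv^*$, that is, $v'=\lambda v$ with $|\lambda|=1$. Apply Lemma
\ref{compare}.
\end{proof}

\subsection{The third main result: analytic windows}

\begin{theo}[{\cite[Theorem 3.8]{LWH}}]\label{third}
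Let $N=2n$, and let $\w^{(1)},\w^{(2)}$ be analytic windows with
\[
\hw^{(1)}_0\hw^{(1)}_1\ne0,\qquad \hw^{(1)}_n\hw^{(2)}_n\ne0,\qquad
D:=\hw^{(1)}_0\hw^{(2)}_n-\hw^{(2)}_0\hw^{(1)}_n\ne0 .
\]
Then the $3n-1$ magnitudes
\[
|\hy^{\w^{(1)}}_{n,0}|,\quad|\hy^{\w^{(2)}}_{n,0}|,\qquad
|\hy^{\w^{(1)}}_{k,m_j}|\quad(1\le k<n,\ j=1,2,3)
\]
determine a generic analytic signal up to a sign.
\end{theo}

\begin{proof}
Here $p=0$, $B=n+1$ and $n\ge2$. By the hypotheses,
\[
f=\frac{\hw^{(2)}_n}{D}\big(\hw^{(1)}_0\hz_n+\hw^{(1)}_n\hz_0\big),\qquad
g=-\frac{\hw^{(1)}_n}{D}\big(\hw^{(2)}_0\hz_n+\hw^{(2)}_n\hz_0\big)
\]
are linear coordinates on the real plane of pairs $(\hz_0,\hz_n)$, and
$\hz_n=f+g$. By \eqref{top}, the first two measurements give $|f|$ and $|g|$.
Replacing $\z'$ by $-\z'$ if necessary, we have $(f',g')=(f,\pm g)$. If the
sign is $+$, Lemma \ref{compare} applies with $\lambda=1$.

If the sign is $-$, then $\hz'_n=f-g$. Put $a=u_0\hz_{n-1}$ and $b=u_1\hz_n$.
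By \eqref{row},
\begin{equation}\label{twoterm}
|Y_{n-1,m_j}|^2=|a+b\,\omega^{m_j}|^2
=|a|^2+|b|^2+2\Re(\bar ab\,\omega^{m_j}).
\end{equation}
A real affine function on the plane is determined by its values at the
non-collinear points $\omega^{m_j}$. So the data fix $|a|^2+|b|^2$ and
$\bar ab$, and hence the sum and the product of $|a|^2$ and $|b|^2$. Therefore
$|b'|=|u_1(f-g)|$ equals either $|b|=|u_1(f+g)|$ or $|a|$, which gives
\begin{equation}\label{obstruction}
fg\,\big(|u_0\hz_{n-1}|^2-|u_1|^2(f-g)^2\big)=0 .
\end{equation}
Since $0<n-1<n$, the coordinates $f$, $g$ and $\hz_{n-1}$ vary independently on
$\C^N_A$. The left side of \eqref{obstruction} is thus a nonzero polynomial in
$\z$, and this case does not occur for generic $\z$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{rem}
Genericity is phrased in \cite[Definition 1.1]{LWH} through a nonzero
polynomial on $\C^N$. Our statements imply those: extend the polynomial from
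$\C^N_A$ to $\C^N=\R^{2N}$. Definition \ref{generic} makes two points explicit.

(1) The polynomial must not vanish on all of $\C^N_A$. Otherwise $\hz_{N-1}$
would qualify and the theorem would be empty.

(2) It is a polynomial in real and imaginary parts, as in the proofs of
\cite{LWH} and in \cite{BEE}. It cannot in general be taken holomorphic. Let
$N=4$ in Theorem \ref{third}, and suppose that $fg(f-g)\ne0$ and
$|u_0\hz_1|=|u_1(f-g)|$. Define $\z'\ne\pm\z$ by $(f',g')=(f,-g)$ and
$\overline{a'}\,b'=\bar ab$. Then $|b'|=|a|$ and $|a'|=|b|$, so by
\eqref{twoterm} the two signals have the same measurements. For each such
$(f,g)$ a whole circle of values $\hz_1$ is therefore exceptional, and a
holomorphic polynomial vanishing on all these circles vanishes on $\C^4_A$.
\end{rem}

\section{Conclusion}
The theorem of Li, Wang and Han rests on the fact that a line meets a circle in
at most two points. The proof also locates the exceptional signals. In Theorems
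\ref{first} and \ref{second}, every analytic signal with
$\hz_0\Delta_0\cdots\Delta_{n-1}\ne0$ is determined up to a sign; for $B=2$
this condition is simply $\hz_0\hz_1\cdots\hz_n\ne0$. In Theorem \ref{third} it
is enough to exclude, in addition, the solutions of \eqref{obstruction}.

\begin{thebibliography}{99}

\bibitem{BBCE} R. Balan, B. G. Bodmann, P. G. Casazza and D. Edidin, Painless
reconstruction from magnitudes of frame coefficients, \emph{J. Fourier Anal.
Appl.} 15 (2009), 488--501.

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, On signal reconstruction
without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{BP} R. Beinert and G. Plonka, Ambiguities in one-dimensional discrete
phase retrieval from Fourier magnitudes, \emph{J. Fourier Anal. Appl.} 21
(2015), 1169--1198.

\bibitem{BChE} T. Bendory, C.-Y. Cheng and D. Edidin, Near-optimal bounds for
signal recovery from blind phaseless periodic short-time Fourier transform,
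arXiv:2112.02836.

\bibitem{BEE} T. Bendory, D. Edidin and Y. C. Eldar, On signal reconstruction
from FROG measurements, \emph{Appl. Comput. Harmon. Anal.} 48 (2020),
1030--1044.

\bibitem{BF} I. Bojarovska and A. Flinth, Phase retrieval from Gabor
measurements, \emph{J. Fourier Anal. Appl.} 22 (2016), 542--567.

\bibitem{GSWX} B. Gao, Q. Sun, Y. Wang and Z. Xu, Phase retrieval from the
magnitudes of affine linear measurements, \emph{Adv. in Appl. Math.} 93 (2018),
121--141.

\bibitem{JEH} K. Jaganathan, Y. C. Eldar and B. Hassibi, STFT phase retrieval:
uniqueness guarantees and recovery algorithms, \emph{IEEE J. Sel. Top. Signal
Process.} 10 (2016), 770--781.

\bibitem{LMH} Y. Li, Y. Ma and D. Han, FROG-measurement based phase retrieval
for analytic signals, arXiv:2103.08660.

\bibitem{LWH} Y. Li, H. Wang and D. Han, The uniqueness of phase retrieval of
analytic signals from very few STFT measurements, arXiv:2205.07445.

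\bibitem{Marple} S. L. Marple, Computing the discrete-time ``analytic'' signal
via FFT, \emph{IEEE Trans. Signal Process.} 47 (1999), 2600--2603.

\end{thebibliography}
\end{document}
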